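# A Short Proof of Contraction for Sequential and Offset Rademacher Complexities

Claude

*Autonomous unpublished manuscript*

## Abstract

Block, Rakhlin and Sellke recently extended the Ledoux–Talagrand contraction lemma to the sequential Rademacher complexity of a symmetric class on a fixed tree. For integer-valued classes bounded by $C$ and of sequential dimension $d$, they lose a factor of $O(C^2d^{3/2}\log^{5/2}(Cn))$. We give a short proof of their theorem with the smaller factor $16\,d\log^2(3Cn)$. The proof uses one explicit supermartingale, and the only result it quotes is Doob's maximal inequality. It also yields the real-valued version of the theorem. A separate short argument proves their contraction inequality for offset Rademacher complexity, with the Donsker assumption weakened to a bound on the radius of the class.

## 1. Introduction

Generalization bounds usually involve the Rademacher complexity of a loss class $\ell\circ\mathcal F$, although the base class $\mathcal F$ is the one whose structure is known. For independent data, the contraction lemma of Ledoux & Talagrand (1991) connects the two: if $\ell$ is 1-Lipschitz, then on every sample $\mathbf x$,

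$$\mathcal R_n(\ell\circ\mathcal F;\mathbf x)\le \mathcal R_n(\mathcal F;\mathbf x).\tag{1}$$

Online learning and regression call for the *sequential* and *offset* Rademacher complexities. Block, Rakhlin & Sellke (2026), henceforth BRS, showed that (1) fails for both, and that approximate versions hold under structural assumptions.

Their main theorem, Theorem 2.1, concerns the sequential complexity of a symmetric class. Its proof compares the martingales generated by $f$ and by $\ell\circ f$ through their quadratic variations. One direction uses Freedman's inequality, and the other uses an iterated stopping argument. Both are then made uniform over dyadic scales, and both depend on the size of the jumps. This suggests a question:

> *Can the two martingales be compared directly?*

They can. If $M$ and $N$ are the martingales generated by $f$ and $\ell\circ f$, then

$$\exp(N_t-2M_t^2)$$

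is a supermartingale for as long as $|M_t|\le 1/4$, whatever the size of the jumps. This follows from $\cosh x\le e^{x^2/2}$. A union bound over a sequential cover and Doob's inequality then give the theorem, with a better factor.

Sections 1.1 and 1.2 contain definitions and earlier work, and Section 2 states the results. Section 3 gives the complete proof of the main theorem. Section 4, which is independent of it, treats offset complexity. Appendix A covers real-valued classes in the sequential setting.

### 1.1. Preliminaries on Rademacher Complexity

Throughout, $\mathcal F$ is a nonempty class of real functions on a set $\mathcal X$, and $\epsilon_1,\dots,\epsilon_n$ are independent uniform signs. The class is **symmetric** if $\mathcal F=-\mathcal F$. It is **$C$-bounded** if its values lie in $[-C,C]$, and **$C$-integral** if they lie in $[-C,C]\cap\mathbb Z$. Logarithms are natural, and $\lesssim$ hides an absolute constant.

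A **tree** $\mathbf z$ of depth $n$ is a sequence of maps $\mathbf z_t=\mathbf z_t(\epsilon_1,\dots,\epsilon_{t-1})$, $1\le t\le n$. Its root is $\mathbf z_1$, and fixing $\epsilon_1=\pm1$ gives its two subtrees. The **sequential Rademacher complexity** on an $\mathcal X$-valued tree is

$$\mathcal R_n^{\rm seq}(\mathcal F,\mathbf z)=\frac1n\,\mathbb E\sup_{f\in\mathcal F}\sum_{t=1}^n\epsilon_tf(\mathbf z_t).$$

The class **$\alpha$-shatters** a tree $\mathbf z$ of depth $d$ if there is a real-valued witness tree $\mathbf s$ such that, for every $\epsilon\in\{\pm1\}^d$, some $f\in\mathcal F$ satisfies $\epsilon_t(f(\mathbf z_t)-\mathbf s_t)\ge\alpha/2$ for all $t$. The largest such depth is the **sequential scale-sensitive dimension** $\mathrm{sdim}_\alpha(\mathcal F)$. This is the definition of Rakhlin et al. (2015). The formula in BRS omits $\mathbf s_t$, but the covering bound on which their proof relies is for this definition.

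For $\mathbf x\in\mathcal X^n$ and $\eta\ge0$, the **offset Rademacher complexity** is

$$\mathcal R_n^\eta(\mathcal F;\mathbf x)=\frac1n\,\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^n\big[\epsilon_if(x_i)-\eta f(x_i)^2\big].$$

The case $\eta=0$ is the complexity $\mathcal R_n$ in (1). We write $\|f\|_n^2=\frac1n\sum_if(x_i)^2$.

### 1.2. Related Work

**Sequential Rademacher Complexity.** Contraction for the worst case over trees was studied by Rakhlin et al. (2015) and Block et al. (2021). For a fixed tree, the only earlier proof we know is that of BRS. We keep three features of their argument: the sequential cover, the use of symmetry to insert absolute values, and the reduction to a nontrivial root. Our Lemma 3.1 replaces their Lemmas A.2 and A.4 and Corollaries A.3 and A.5. Doob's inequality replaces their Lemma A.6. The covering bound is due to Rakhlin et al. (2015), following Littlestone (1988) and Ben-David et al. (2009). We include its proof for completeness.

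**Martingale Inequalities.** Lemma 3.1 is a good-$\lambda$ type estimate in the tradition of Burkholder & Gundy (1970). Exponential tails for a martingale whose increments are dominated by those of a bounded martingale are classical, as is the method of proving such bounds with a function of the two martingales (Burkholder, 1991). Our contribution here is to choose a function that is easy to check and to apply it to contraction. Foster et al. (2017) used Burkholder's method in online learning. Analogues of both our logarithmic losses appear there, one from a maximum over finitely many coordinates and one from a maximum over time.

**Offset Rademacher Complexity.** BRS prove contraction for the offset complexity of Liang et al. (2015) through a regression problem. They combine chaining, a risk bound for least squares, and the minimax lower bound of Yang & Barron (1999). We work with the set of value vectors directly. Bounding an offset process by a local width plus a global entropy follows the analysis of the Wills functional by Mourtada (2023). The smoothing in Lemma 4.1 is a Riesz product, a variant of the usual noise operator (see O'Donnell, 2014). Passing from local to global entropy by repeated halving is also standard.

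## 2. Main Results

### 2.1. Sequential Rademacher Complexity

**Theorem 2.1.** *Let $C\ge1$ and $0<\alpha\le1$, and let $\mathcal F$ be a symmetric $C$-integral class with $\mathrm{sdim}_\alpha(\mathcal F)=d<\infty$. If $|\ell(x)|\le|x|$ for all $x\in\mathbb R$, then every tree $\mathbf z$ of depth $n$ satisfies*

$$\mathcal R_n^{\rm seq}(\ell\circ\mathcal F,\mathbf z)\le16\,d\log^2(3Cn)\,\mathcal R_n^{\rm seq}(\mathcal F,\mathbf z).$$

This implies Theorem 2.1 of BRS, where the factor is $O(C^2d^{3/2}\log^{5/2}(Cn))$. For constant $C$, it attains the order $d\log^2n$ announced in their introduction. By their Theorem 2.3, the dependence on $d$ is optimal up to logarithmic factors. Appendix A derives the remaining assertions of their more general Theorem A.1.

### 2.2. Offset Rademacher Complexity

**Theorem 2.2.** *Let $\mathcal F$ be convex and symmetric, with $\|f\|_n\le B$ for all $f\in\mathcal F$. For every $\eta>0$ and every 1-Lipschitz $\phi:\mathbb R\to\mathbb R$,*

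$$\mathcal R_n^\eta(\phi\circ\mathcal F;\mathbf x)\lesssim\log(2n+\eta B)\,\mathcal R_n^\eta(\mathcal F;\mathbf x).$$

Theorem 2.4 of BRS has the factor $\sqrt{\log n}\,(1+1/\eta)$. It assumes that $\eta\le(4\sqrt{\log n})^{-1}$ and that $\mathcal F$ is Donsker, meaning that its log-covering number in $\|\cdot\|_n$ is $O(\delta^{-2})$ at each scale $\delta\in(0,1)$. Under that assumption, $O(1)$ balls of radius $1/2$ cover each segment $[-f,f]\subseteq\mathcal F$, so $B=O(1)$. For $n\ge2$ our factor is then $O(\log n)$, while theirs is at least $4\log n$. Hence Theorem 2.2 implies their result.

## 3. Proofs for Sequential Rademacher Complexity

For a real-valued tree $\mathbf v$, write $\mathbb T_{\mathbf v,t}=\sum_{s\le t}\epsilon_s\mathbf v_s$. We abbreviate $\mathbb T_{f(\mathbf z),t}$ to $\mathbb T_{f,t}$.

### 3.1. Two Lemmas

The first lemma says that while one martingale stays in a strip, a martingale with smaller increments is unlikely to travel many times the width of that strip.

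**Lemma 3.1.** *Let $\mathbf v,\mathbf w$ be real-valued trees with $|\mathbf w_t|\le|\mathbf v_t|$ at every node. For all $a,u>0$,*

$$\mathbb P\Big[\max_{t\le n}|\mathbb T_{\mathbf v,t}|\le a,\ \ \mathbb T_{\mathbf w,n}>ua\Big]\le2e^{-u/4}.$$

*Proof.* Rescale both trees so that $a=1/4$. Put $M_t=\mathbb T_{\mathbf v,t}$ and

$$U_t=\exp\big(\mathbb T_{\mathbf w,t}-2M_t^2\big)\,\mathbf 1\{|M_s|\le1/4\text{ for all }s\le t\}.$$

If $U_{t-1}\neq0$, then $|\mathbf w_t-4M_{t-1}\mathbf v_t|\le2|\mathbf v_t|$. Expanding $M_t^2=(M_{t-1}+\epsilon_t\mathbf v_t)^2$ and using $\cosh x\le e^{x^2/2}$ therefore gives

$$\mathbb E[U_t\mid\epsilon_1,\dots,\epsilon_{t-1}]\le U_{t-1}\,e^{-2\mathbf v_t^2}\cosh(\mathbf w_t-4M_{t-1}\mathbf v_t)\le U_{t-1}.$$

Hence $\mathbb EU_n\le U_0=1$. On the event in question, $U_n\ge e^{u/4-1/8}$, and Markov's inequality finishes the proof. $\square$

The second lemma is the sequential Sauer–Shelah bound.

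**Lemma 3.2** (Rakhlin et al., 2015). *Let $\mathcal F$ be $C$-integral with $\mathrm{sdim}_\alpha(\mathcal F)\le d$ for some $0<\alpha\le1$, and let $\mathbf z$ have depth $n$. There is a set $V$ of at most $(1+2Cn)^d$ real-valued trees such that, for every $f\in\mathcal F$ and every path $\epsilon$, some $\mathbf v\in V$ satisfies $\mathbf v_t=f(\mathbf z_t)$ for all $t$ along that path.*

*Proof.* We induct on $n$, the case $n=0$ being trivial. Group the functions by their value at the root, obtaining at most $1+2C$ nonempty groups. At most one group has dimension $d$. Indeed, if two did, we could attach their shattered trees below $\mathbf z_1$, with the midpoint of their values as witness, and shatter a tree of depth $d+1$.

For each group, take covers on the two subtrees of $\mathbf z$. Pair their members, repeating members of the smaller cover if necessary, and join each pair below a root carrying the group's value. If $d=0$, there is one group and we obtain one tree. Otherwise, with $m=1+2C(n-1)$, we obtain at most $m^d+2Cm^{d-1}\le(m+2C)^d$ trees. $\square$

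### 3.2. Proof of Theorem 2.1

Set

$$X_t=\sup_{f\in\mathcal F}|\mathbb T_{f,t}|,\qquad Y=\sup_{f\in\mathcal F}\mathbb T_{\ell\circ f,n},\qquad S=\mathbb EX_n.$$

Then $\mathbb EY=n\mathcal R_n^{\rm seq}(\ell\circ\mathcal F,\mathbf z)$ and, by symmetry, $S=n\mathcal R_n^{\rm seq}(\mathcal F,\mathbf z)$. As a supremum of nonnegative submartingales, $X$ is a nonnegative submartingale. Doob's maximal inequality thus gives $\mathbb P[\max_tX_t>a]\le S/a$ for all $a>0$.

If every $f$ vanishes at the root, then so does every $\ell\circ f$. In that case $\mathbb EY$ and $S$ are the averages of their values on the two subtrees (both are zero if $n=1$), and the claim follows by induction on $n$. So assume that $|f(\mathbf z_1)|\ge1$ for some $f$. Then $S\ge\mathbb EX_1\ge1$. Also $d\ge1$, since $f$ and $-f$ shatter the root.

Take $V$ from Lemma 3.2 and let $u=4\log(2Cn|V|)$. Suppose that on some path $Y>ua$ and $\max_tX_t\le a$. Choose $f$ with $\mathbb T_{\ell\circ f,n}>ua$, and choose $\mathbf v\in V$ that agrees with $f$ on this path. The event of Lemma 3.1 then occurs for the pair $(\mathbf v,\ell\circ\mathbf v)$. A union bound gives

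$$\mathbb P[Y>ua]\le\frac Sa+2|V|e^{-u/4}=\frac Sa+\frac1{Cn}.\tag{2}$$

Since $Y\le Cn$ and $u\ge1$, we can integrate (2) over $1\le a\le Cn$ to obtain

$$\mathbb EY\le u\int_0^{Cn}\mathbb P[Y>ua]\,da\le u\big(2+S\log(Cn)\big)\le2u\log(3Cn)\,S.$$

The last step uses $S\ge1$. Finally, $u\le4(d+1)\log(3Cn)\le8d\log(3Cn)$. $\square$

## 4. Proofs for Offset Rademacher Complexity

Let $|\cdot|$ be the Euclidean norm and $g$ a standard Gaussian vector in $\mathbb R^n$. For a nonempty bounded set $A\subset\mathbb R^n$, put

$$W(A)=\mathbb E\sup_{a\in A}\langle\epsilon,a\rangle,\qquad G(A)=\mathbb E\sup_{a\in A}\langle g,a\rangle,\qquad\Omega(A)=\mathbb E\sup_{a\in A}\big(\langle\epsilon,a\rangle-|a|^2\big).$$

We apply $\phi$ coordinatewise, so that (1) reads $W(\phi(A))\le W(A)$. We also use Khintchine's inequality $\mathbb E|\langle\epsilon,a\rangle|\ge|a|/2$ and two classical facts, in which $c$ is an absolute constant.

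- **Sudakov minoration** (Ledoux & Talagrand, 1991, Chapter 3). For $\delta>0$, the set $A$ is a union of at most $\exp(cG(A)^2/\delta^2)$ sets of diameter at most $\delta$.
- **Concentration** (Talagrand, 1988; see Bednorz & Latała, 2014, Theorem 2.5, for the tail form). If $H=\sup_{a\in A}\langle\epsilon,a\rangle$ and $\sigma=\sup_{a\in A}|a|$, then $\mathbb Ee^{\lambda(H-\mathbb EH)}\le e^{c\lambda^2\sigma^2}$ for all $\lambda>0$.

### 4.1. Local Gaussian Widths

Let $K\subset\mathbb R^n$ be compact, convex and symmetric. Write $r=\sqrt{\Omega(K)}$ and $K_s=\{a\in K:|a|\le s\}$, and set $\rho=(2\log(2n))^{-1/2}<1$.

**Lemma 4.1.** *If $r>0$, then $G(K_s)\le(1+2r)s$ for every $s\ge r/\rho$.*

*Proof.* Since $K_{ts}\subseteq tK_s$ for $t\ge1$, it suffices to treat $s=r/\rho$. Let $y$ be $\rho g$ with each coordinate clipped to $[-1,1]$. The Gaussian tail bound gives

$$\mathbb E|g-y/\rho|^2\le n\int_0^\infty2t\,e^{-(t+1/\rho)^2/2}\,dt\le2ne^{-1/(2\rho^2)}=1.$$

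Let $a=a(y)$ be a measurable maximizer of $\langle y,\cdot\rangle$ over $K_s$. Then

$$G(K_s)\le s+\rho^{-1}\,\mathbb E\langle y,a\rangle.\tag{3}$$

The vector $(a(y)-a(-y))/2$ is also a maximizer, so we may assume that $\mathbb Ea=0$.

Write $y_I=\prod_{i\in I}y_i$, and define $\epsilon_I$ likewise. Set

$$h(\epsilon)=\mathbb E_y\Big[a\prod_{i=1}^n(1+\epsilon_iy_i)\Big]=\sum_{I\ne\emptyset}\epsilon_I\,\mathbb E[ay_I].$$

The product is nonnegative and has mean one, so $h(\epsilon)\in K$. The expansion shows that $\mathbb E\langle\epsilon,h\rangle=\mathbb E\langle y,a\rangle$. The variables $y_I$ are orthogonal, with $\mathbb Ey_I^2\le\rho^2$ for $I\neq\emptyset$. Bessel's inequality therefore gives

$$\mathbb E|h|^2=\sum_{I\neq\emptyset}\big|\mathbb E[ay_I]\big|^2\le\rho^2\,\mathbb E|a|^2\le r^2.$$

Hence $\mathbb E\langle y,a\rangle\le\Omega(K)+\mathbb E|h|^2\le2r^2$. Substituting this in (3) proves the lemma. $\square$

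### 4.2. Proof of Theorem 2.2

Replacing $\mathcal F$ by $\eta\mathcal F$ and $\phi$ by $\eta\phi(\cdot/\eta)$ reduces the theorem to $\eta=1$. Let $K$ be the closure of $\{(f(x_i))_{i\le n}:f\in\mathcal F\}$. Its diameter $D$ is at most $2B\sqrt n$, so it suffices to show that $\Omega(\phi(K))\lesssim r^2\log(2n+D)$.

The definition of $r$ gives $W(K_r)\le2r^2$. If $K=K_r$, then $\Omega(\phi(K))\le W(\phi(K))\le2r^2$ and we are done. Otherwise $K$ contains some $a\ne0$. Suitable small multiples of $a$ make the supremum defining $\Omega(K)$ positive whenever $\langle\epsilon,a\rangle\ne0$, so $r>0$. Moreover, $K$ contains a vector of norm exactly $r$. Khintchine's inequality gives $r/2\le W(K_r)\le 2r^2$, and so $r\ge1/4$.

*Splitting $K$.* If $A\subseteq K$ has diameter at most $s$ and $b\in A$, convexity and symmetry give

$$A-b\subseteq2K_s.\tag{4}$$

For $s\ge r/\rho$, Lemma 4.1 then yields $G(A)\le12rs$. By Sudakov minoration, $A$ splits into $\exp(O(r^2s^2/\delta^2))$ sets of diameter at most $\delta$.

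Start from $A=K$ and $s=2^kr/\rho$, where $k\ge0$ is the least integer for which $s\ge D$. Split every piece with $\delta=s/2$, and repeat until $s=r/\rho$. Then split once more with $\delta=r$. This writes $K$ as a union of $m$ nonempty sets of diameter at most $r$, where

$$\log m\lesssim r^2(k+\rho^{-2})\lesssim r^2\log(2n+D).\tag{5}$$

*Combining the pieces.* For each piece $A$, put $H=\sup_{a\in A}\langle\epsilon,\phi(a)\rangle$ and $\sigma=\sup_{a\in A}|\phi(a)|$. By (1) and (4), $\mathbb EH\le2W(K_r)\le4r^2$. Every $a\in A$ satisfies $\sigma\le|\phi(a)|+r$, and hence $|\phi(a)|^2\ge\sigma^2/2-r^2$. Therefore

$$Z_A:=\sup_{a\in A}\big(\langle\epsilon,\phi(a)\rangle-|\phi(a)|^2\big)\le H-\mathbb EH-\sigma^2/2+5r^2.$$

Concentration with $\lambda=1/(2c)$ gives $\mathbb Ee^{\lambda Z_A}\le e^{5\lambda r^2}$. By Jensen's inequality,

$$\Omega(\phi(K))=\mathbb E\max_AZ_A\le\frac1\lambda\log\sum_A\mathbb Ee^{\lambda Z_A}\le5r^2+2c\log m.$$

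Together with (5), this proves the theorem. $\square$

## 5. Discussion

Each hypothesis on the class in Theorem 2.1 has a specific role. The dimension bounds the size of the cover, which costs $d\log(3Cn)$ in the union bound. Symmetry identifies the complexity with $\mathbb EX_n/n$, and integrating Doob's inequality costs the second logarithm. Integrality makes the cover exact and gives $S\ge1$.

We have not revisited the lower bounds of BRS. For bounded classes and fixed $\eta$, Theorem 2.2 matches the $\Omega(\log n)$ bound in their Theorem 2.6. In the sequential case, a gap remains between their $\Omega(d+\log n)$ and the upper bound $O(d\log^2n)$.

## A. Extension of Theorem 2.1 to Real-Valued Classes

**Theorem A.1.** *Let $0<\alpha\le C$, and let $\mathcal F$ be symmetric and $C$-bounded with $\mathrm{sdim}_\alpha(\mathcal F)=d<\infty$. Suppose that $|\ell(x)|\le|x|$ for all $x$, and that $|\ell(x)-\ell(y)|\le\delta$ whenever $x,y\in[-C,C]$ and $|x-y|\le\alpha$. Then every tree $\mathbf z$ of depth $n$ satisfies*

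$$\mathcal R_n^{\rm seq}(\ell\circ\mathcal F,\mathbf z)\le16\,d\log(3Cn/\alpha)\Big(\log(C/\alpha)\,\mathcal R_n^{\rm seq}(\mathcal F,\mathbf z)+2\alpha\Big)+\delta.$$

BRS work with $C\ge2$ and $\alpha<1/2$. In that range, this bound implies both estimates in the second part of their Theorem A.1.

*Proof.* If $d=0$, symmetry forces $|f|<\alpha/2$ for all $f$. Then $|\ell\circ f|\le\delta$ and the claim holds. Assume from now on that $d\ge1$.

In the proof of Lemma 3.2, group the functions by $\lfloor(f(\mathbf z_1)+C)/\alpha\rfloor$ instead of by value. There are at most $1+2C/\alpha$ groups. Nonadjacent groups are separated by a gap of at least $\alpha$, so they cannot both have dimension $d$. If two adjacent groups have dimension $d$, merge them. The root values of each group now lie in a subinterval of $[-C,C]$ of length at most $2\alpha$, and we use its midpoint as the group's value. The same induction gives a set $V$ of at most $(1+2Cn/\alpha)^d$ trees with values in $[-C,C]$. For every $f$ and every path, some $\mathbf v\in V$ satisfies $|\mathbf v_t-f(\mathbf z_t)|\le\alpha$ for all $t$.

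Define $X,Y,S$ as in Section 3.2, and put $u=4\log(2|V|C/\alpha)$. Let $a\ge\alpha n$, and suppose that $Y-\delta n>2ua$ and $\max_tX_t\le a$. Then some $\mathbf v\in V$ satisfies

$$\max_t|\mathbb T_{\mathbf v,t}|\le a+\alpha n\le2a\qquad\text{and}\qquad\mathbb T_{\ell\circ\mathbf v,n}>2ua.$$

As in (2), Lemma 3.1 and Doob's inequality give $\mathbb P[Y-\delta n>2ua]\le S/a+\alpha/C$. Bounding this probability by one for $a<\alpha n$, we obtain

$$\mathbb EY-\delta n\le2u\int_0^{Cn}\mathbb P[Y-\delta n>2ua]\,da\le2u\big(S\log(C/\alpha)+2\alpha n\big).$$

Dividing by $n$ and using $u\le8d\log(3Cn/\alpha)$ completes the proof. $\square$
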